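# How unstable can ℓ₁ minimization be on typical signals?

Claude

*Autonomous unpublished manuscript*

## Abstract

Dossal proved that the $\ell_1$ minimizer, if it is always unique, is a Lipschitz function of the measurements. We determine how large the Lipschitz constant of the reconstruction map of an $n\times N$ matrix can remain after a fixed proportion of the signals, in Gaussian measure, has been discarded. The worst case over matrices is $(N/n)^{(1/2+o(1))n}$ as $n$ and $N/n$ tend to infinity. It is attained by matrices in general position that have the restricted isometry property of optimal order. For these matrices, a Gaussian signal and an exponentially small random perturbation of it have reconstructions concentrated on disjoint sets of coordinates. Randomly weighting the $\ell_1$ norm restores a polynomial bound at most signals.

## Résumé

*Lorsque le minimiseur $\ell_1$ est toujours unique, nous étudions la constante de Lipschitz de la reconstruction après exclusion d'une proportion fixée des signaux, pour la mesure gaussienne. Sa pire valeur parmi les matrices $n\times N$ est $(N/n)^{(1/2+o(1))n}$ quand $n$ et $N/n$ tendent vers l'infini, même sous des hypothèses de position générale et d'isométrie restreinte.*

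## 1. Introduction

Consider a real $n\times N$ matrix $A$ of rank $n$ and the problem

$$\min_{z\in\mathbb R^N}\|z\|_1\quad\text{subject to}\quad Az=y.\qquad P_1(y)$$

We say that $A$ has the *uniqueness property* if $P_1(y)$ has exactly one solution $\phi(y)$ for every $y$. Dossal [6] derived this property from condition (GP): the columns of $A$, multiplied by arbitrary signs, are in affine general position. Almost every matrix satisfies (GP). He also proved that the uniqueness property makes $\phi$ Lipschitz, with constant at most $\max_J\|A_J^+\|$, where $J$ ranges over the independent sets of columns.

We study the reconstruction map $R_A(x)=\phi(Ax)$. It depends only on $\operatorname{Ker}A$, so rescaling the rows cannot affect its conditioning. Its global Lipschitz constant has no bound in terms of $n$ and $N$: if $\operatorname{Ker}A$ is spanned by $(1,1,t)$ with $0<t<1$, the constant is at least $1/t$. In this example, however, the offending signals have vanishing measure as $t\to0$. One may hope that Dossal's theorem holds with a moderate constant on *most* signals, at least for good compressed sensing matrices. We show that it does not, and we find the exact exponent.

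Lipschitz dependence of linear programs on their right-hand side is classical [13], and recent versions for the Lasso appear in [2, 15]. For Gaussian matrices of proportional dimensions, $\max_J\|A_J^+\|$ is exponentially large [16, 17], but this concerns the worst submatrix. Parametric problems with exponentially many linear pieces are also well known. Amenta and Ziegler [1] obtained polytopes whose two-dimensional shadows have the order of the upper bound theorem in fixed dimension, and Mairal and Yu [12] constructed exponential Lasso paths. A chosen shadow can be made typical by a linear distortion; see [3] and the argument of Welzl recalled in [4]. That device is unavailable here, since the signal is isotropic and $R_A$ is invariant under row operations. We know of no earlier exponential lower bound for $R_A$ that holds on every set of a given positive Gaussian measure.

Our construction iterates a zigzag map, in the spirit of the deformed products of [1]. The main difficulty is that a Gaussian signal can disable a positive fraction of the stages of the iteration. We bypass them with a sparse graph that keeps a long path after deletions, an idea going back to [7]. We then add Gaussian rows to obtain restricted isometry, and cancel their effect on typical signals by a Kashin-type representation [11].

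Throughout, Lipschitz constants refer to the $\ell_1$ norm on both sides. Using $\ell_2$ would change them by a factor of at most $\sqrt N$. The unit ball of $\ell_1^N$ is denoted by $\mathbb B_1$.

**Definition 1.1** *For $0<\theta<1$, let $\Lambda_\theta(A)$ be the infimum of the Lipschitz constants of $R_A|_E$ over Borel sets $E\subset\mathbb R^N$ of standard Gaussian measure at least $\theta$. The overlap of two nonzero vectors is*

$$\operatorname{ov}(z,z')=\frac{\sum_a\sqrt{|z_az'_a|}}{\sqrt{\|z\|_1\|z'\|_1}}\in[0,1].$$

The overlap vanishes exactly when the supports are disjoint. Since $|z_a-z'_a|\ge|z_a|+|z'_a|-2\sqrt{|z_az'_a|}$, we have

$$\|z-z'\|_1\ge(1-\operatorname{ov}(z,z'))(\|z\|_1+\|z'\|_1).\tag{1}$$

For independent standard Gaussian vectors $x,g$ and $0<\delta\le1$, we write $x^\delta=\sqrt{1-\delta^2}\,x+\delta g$.

## 2. Contributions

Outside a small set of signals, there is a bound that does not depend on the matrix.

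**Theorem 2.1** *If $A$ has the uniqueness property and $0<\varepsilon<1$, then*

$$\Lambda_{1-\varepsilon}(A)\le34\,N^2\varepsilon^{-2}(4eN/n)^{n/2}.$$

Our main result shows that the exponent $n/2$ is sharp, even if one discards most signals and allows a relative error of one half.

**Theorem 2.2** *For every $0<\varepsilon<1/4$ there are $c,C>0$ such that, whenever $n\ge C$ and $N\ge Cn$, some $n\times N$ matrix $A$ of rank $n$ has the following properties.*

*(i) $A$ satisfies (GP), and $(1-\varepsilon)\|z\|_2^2\le\|Az\|_2^2\le(1+\varepsilon)\|z\|_2^2$ for every $z$ with at most $cn/\log(N/n)$ nonzero entries.*

*(ii) For every $\delta$ with $(n/N)^{(1/2-\varepsilon)n}\le\delta\le1$,*

$$\mathbb E\operatorname{ov}\big(R_A(x),R_A(x^\delta)\big)\le\varepsilon.$$

*(iii) Let $E$ be a Borel set of Gaussian measure at least $\varepsilon$. Every map $\psi:E\to\mathbb R^N$ satisfying $\|\psi(x)-R_A(x)\|_1\le\frac12\|R_A(x)\|_1$ on $E$ has Lipschitz constant at least $(N/n)^{(1/2-\varepsilon)n}$.*

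Consequently, for fixed $\theta\in(0,1)$ and $n,N/n\to\infty$,

$$\sup_A\Lambda_\theta(A)=(N/n)^{(1/2+o(1))n},$$

where $A$ ranges over the matrices with the uniqueness property.

By (i) and [5], our matrices stably recover all vectors of sparsity up to a constant times $n/\log(N/n)$, which is the optimal order [8]. The instability concerns dense signals. Orthonormalizing the rows preserves (GP), exact sparse recovery, (ii) and (iii). Statement (ii) then describes $\phi$ at a standard Gaussian measurement vector.

The matrices we construct lie very close to matrices without the uniqueness property. The last result, which uses the perturbation idea of Kelner and Spielman [9], shows that random column weights remove the phenomenon. Thus (GP) can replace randomness for uniqueness, but not for stability on typical signals.

**Theorem 2.3** *Let $A$ have rank $n$, and let $0<\sigma,\varepsilon<1$. Let $w_1,\dots,w_N$ be independent and uniform on $[1,1+\sigma]$. Almost surely, $\sum_aw_a|z_a|$ has a unique minimizer $R^w(x)$ on $x+\operatorname{Ker}A$ for every $x$. With probability at least $1-\varepsilon$ over $w$ and an independent standard Gaussian $x$,*

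$$\|R^w(x')-R^w(x)\|_1\le800\,N^3\sigma^{-1}\varepsilon^{-3}\|x'-x\|_1\quad\text{for all }x'.$$

## 3. Preliminary Lemmas

The symbol $C_0$ denotes an absolute constant whose value may change from line to line.

**Lemma 3.1** *If $A$ has the uniqueness property, then $\mathbb R^N$ is covered by $f\le2(4eN/n)^{n/2}$ closed convex cones on each of which $R_A$ is linear. If one of them contains $x+r\mathbb B_1$, then for all $x'$,*

$$\|R_A(x')-R_A(x)\|_1\le(1+2\|x\|_1/r)\|x'-x\|_1.$$

Proof: For $y$ in the cone over a facet of $A\mathbb B_1$, the solutions of $P_1(y)$ are the representations of $y$ as a nonnegative combination of the signed columns lying on that facet. Uniqueness forces these columns to be independent, so $\phi$ is linear on the cone. We take the preimages of these cones under $A$. The polytope has at most $2N$ vertices, so the upper bound theorem [14] gives $f\le2\binom{2N}{\lfloor n/2\rfloor}\le2(4eN/n)^{n/2}$.

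If $\|x'-x\|_1\ge r$, the inequality follows from $\|R_A(\cdot)\|_1\le\|\cdot\|_1$. For smaller distances it follows by linearity from the case $\|x'-x\|_1=r$. ■

Let $c^1,\dots,c^M\in\mathbb R^N$ be a list containing all coordinate vectors. Define $R_A^*(x)$ as the lexicographic minimizer of

$$\big(\|z\|_1,\langle c^1,|z|\rangle,\dots,\langle c^M,|z|\rangle\big)$$

over $z\in x+\operatorname{Ker}A$, with $|z|$ taken entrywise. It is unique, because all $\ell_1$ minimizers lie in a common orthant. It is semialgebraic, hence measurable, in $(A,x)$.

**Lemma 3.2** *Let $A$ have rank $n$, and let $x,x'$ be standard Gaussian vectors, possibly dependent. For every $\gamma>0$ there is a matrix $A'$ of rank $n$ satisfying (GP), with $\|A'-A\|\le\gamma$ and*

$$\mathbb E\operatorname{ov}(R_{A'}(x),R_{A'}(x'))\le\mathbb E\operatorname{ov}(R^*_A(x),R^*_A(x'))+\gamma.$$

Proof: Put $w=\mathbf 1+\sum_m\tau^mc^m$ and $W=\operatorname{diag}(w)$. Let $z$ be any value of $R_A^*$, and let $0\ne h\in\operatorname{Ker}A$. The directional derivative of $\sum_aw_a|z_a|$ along $h$ is a polynomial in $\tau$. By strict lexicographic optimality, this polynomial is nonzero and its first nonzero coefficient is positive.

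The derivative depends on $z$ only through its signs, and it is linear in $h$ on each orthant. There are finitely many sign patterns, and the intersections of $\operatorname{Ker}A$ with the orthants have finitely many extreme rays. Hence all these derivatives are positive once $\tau>0$ is small enough. For such $\tau$, the matrix $AW^{-1}$ has the uniqueness property and

$$R_{AW^{-1}}(x)=WR_A^*(W^{-1}x).$$

By Lemma 3.1, $R_A^*$ is continuous. Therefore $R_{AW^{-1}}\to R_A^*$ pointwise as $\tau\to0$.

Now fix $\tau$ and take matrices $A_\nu\to AW^{-1}$ satisfying (GP). For $z=R_{AW^{-1}}(x)$, the vectors $z+A_\nu^+A_\nu(x-z)$ belong to $x+\operatorname{Ker}A_\nu$ and tend to $z$. Every limit point of the bounded sequence $R_{A_\nu}(x)$ is thus feasible for $AW^{-1}$ with norm at most $\|z\|_1$, and so equals $z$. Two applications of bounded convergence finish the proof. ■

The next lemma lets us perturb the signal in one direction only.

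**Lemma 3.3** *Let $e$ be a Euclidean unit vector and $0<\delta_0\le\delta\le1$. Obtain $x'$ from a standard Gaussian $x$ by replacing its component $\langle x,e\rangle$ with $\sqrt{1-\delta_0^2}\langle x,e\rangle+\delta_0\xi$, where $\xi$ is an independent standard Gaussian. For every bounded measurable vector-valued $F$,*

$$\|\mathbb EF(x)\|_2^2\le\mathbb E\langle F(x),F(x^\delta)\rangle\le\mathbb E\langle F(x),F(x')\rangle.$$

Proof: Expand $F$ in orthonormal Hermite polynomials, using an orthonormal basis that starts with $e$. The three quantities are $\|\hat F(0)\|_2^2$, $\sum_m(1-\delta^2)^{|m|/2}\|\hat F(m)\|_2^2$ and $\sum_m(1-\delta_0^2)^{m_1/2}\|\hat F(m)\|_2^2$. ■

Let $Z(t)=1-2\operatorname{dist}(t,2\mathbb Z)$ be the piecewise linear interpolation of $l\mapsto(-1)^l$.

**Lemma 3.4** *If $X+X'$ and $X-X'$ have unimodal densities bounded by $M_+$ and $M_-$, or are mixtures of such laws, then*

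$$\mathbb P(|Z(X)-Z(X')|\le t)\le t(1+M_++M_-).$$

Proof: We have $|Z(X)-Z(X')|\ge2\min_\pm\operatorname{dist}(X\pm X',2\mathbb Z)$. If $p\le M$ is a unimodal density, its superlevel sets are intervals. Counting the points of $y+2\mathbb Z$ in them gives $\sum_kp(y+2k)\le\frac12+M$. So $p$ gives mass at most $t(\frac12+M)$ to the points within $t/2$ of $2\mathbb Z$. Add the two bounds. ■

**Lemma 3.5** *For every $T\ge1$ there are positive integers $h_1,\dots,h_T$ and a directed graph on $\{1,\dots,T\}$ with the following properties.*

*(a) All in-degrees and out-degrees are at most $2$, and $\sum_jh_j^5\le C_0T$. Every arrow $i\to j$ satisfies $i<j$ and $1/4\le h_i/h_j\le4$.*

*(b) To each set $X$ of nodes one can assign a directed path $\Pi(X)\subset X$, empty or starting at $1$, such that the following holds. If $X$ is random and $\mathbb P(j\notin X)\le p/h_j$ for all $j$, then $\mathbb P(j\notin\Pi(X))\le7p$ for all $j$.*

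Proof: Traverse a complete binary tree depth first, listing each vertex once on entry and once on exit. Take the smallest tree whose list has length at least $T$, and use the first $T$ entries as nodes. Draw an arrow from each node to the next, and from the entry node of each vertex to its exit node. Put $h_j=(\nu+1)^2$ if $j$ belongs to a vertex of height $\nu$, leaves having height $0$. Heights differ by at most one along an arrow, and there are at most $2T2^{-\nu}$ nodes of height $\nu$. This proves (a).

Keep a vertex if $X$ contains all nodes belonging to that vertex, to its ancestors, and to the siblings of any of these. Let $\Pi(X)$ consist of the nodes of the kept vertices. If any vertex is kept, the kept vertices form a subtree containing the root, in which every vertex has zero or two children. Two consecutive entries in the traversal of this subtree are either consecutive in the full list or are the entry and exit of one vertex. Thus $\Pi(X)$ is a path starting at $1$.

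Whether a given vertex is kept depends on at most four nodes of each height. It therefore fails to be kept with probability at most $4p\sum_{\nu\ge0}(\nu+1)^{-2}\le7p$. ■

## 4. Proofs

### 4.1. *Proof of theorem 2.1*

Condition on all coordinates of $x$ except $x_a$. The $f$ cones of Lemma 3.1 meet the corresponding line in intervals, with at most $2f$ endpoints in all. The probability that $x_a$ lies within $r$ of an endpoint is at most $2fr$.

Take $r=\varepsilon/(4Nf)$. With probability at least $1-\varepsilon/2$, a cone containing $x$ contains all the points $x\pm re_a$, and hence $x+r\mathbb B_1$. Also $\|x\|_1\le2N/\varepsilon$ with probability at least $1-\varepsilon/2$. On the intersection of these events, Lemma 3.1 gives the constant $1+16N^2f/\varepsilon^2\le17N^2f/\varepsilon^2$. ■

### 4.2. *Proof of theorem 2.2*

We first prove (i) and (ii) for $\varepsilon<1/12$, with the threshold in (ii) replaced by

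$$\delta_0=(n/N)^{(1/2-3\varepsilon)n}.$$

Applying this with $\varepsilon/3$ gives (i) and (ii) as stated.

The parameters are chosen in the following order. First, $\eta\le1/200$ is the reciprocal of an integer and is small in terms of $\varepsilon$. Next, $\beta\le\varepsilon/4$ is small in terms of $\varepsilon$ and $\eta$. Finally, $n$ and $N/n$ are large in terms of all three. The notation $o(1)$ refers to $n\to\infty$, uniformly in $N$.

**Step 1. Construction.** Set

$$T=\lfloor(1-\varepsilon)n/2\rfloor,\qquad q=\lfloor\beta n\rfloor,\qquad s=n-2T-q-1\ge\varepsilon n/2,\qquad D=\lfloor c_0\eta^6N/n\rfloor,$$

where $c_0>0$ is a small absolute constant. We may assume $D\ge\eta^{-6}$.

Take the graph of Lemma 3.5. Call its last $\lceil\varepsilon T\rceil$ nodes *heavy* and the others *light*. Put

$$\eta_j=\eta/h_j,\qquad D_j=Dh_j,\qquad K_j=\begin{cases}Dh_j^5\eta^{-4}&j\text{ light},\\ Dh_j^5\eta^{-6}&j\text{ heavy},\end{cases}\qquad L_j=\eta_j\sqrt{K_j}.$$

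Partition the coordinates into blocks $B_1,\dots,B_T$ of sizes $K_j$, then $s$ *spare* blocks of size $D$, and one nonempty block containing the rest. This is possible for small $c_0$, by Lemma 3.5(a).

Give each coordinate $a\in B_j$ a label $(t_a,\chi_a,c_a)$ as follows:

- $2D_j+1$ *teeth* have labels $(l/D_j,\,(-1)^l,\,l^2/D_j^2)$, for the integers $|l|\le D_j$;
- four *corners* have labels $(\pm1,\pm1,2)$;
- all other coordinates have label $(0,0,2)$.

For any block $B$, let $S_B(z)=\sum_{a\in B}z_a$. Write $S_j=S_{B_j}$, and define the *input* and *output* of node $j$ by

$$v_j(z)=\sum_{a\in B_j}t_az_a,\qquad o_j(z)=\sum_{a\in B_j}\chi_az_a.$$

The symmetry $t_a\mapsto-t_a$ shows that the linear form $v_j$ is orthogonal to $S_j$ and $o_j$. Let $\sigma_j$ be its Euclidean norm. The definitions give

$$2\le\sigma_j\le2\sqrt{D_j}\le2\eta_jL_j,\qquad L_j\ge200\sqrt D,\qquad \sqrt{K_i}\le32\sqrt{K_j}\ \text{ if }i\to j.\tag{2}$$

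For each arrow $i\to j$, draw $\alpha_{ij}$ uniformly from $[0,\eta_j]$, independently. Let $A_0$ have the $n-q$ rows

$$S_B\quad(\text{all blocks }B),\qquad v_j-\sum_{i\to j}\alpha_{ij}o_i\quad(1\le j\le T).$$

Because of the corners, $(S_j,v_j,o_j)$ maps the $\ell_1$ unit ball of $\mathbb R^{B_j}$ onto $[-1,1]^3$. In particular, the rows of $A_0$ are independent.

Let $G$ be an independent $q\times N$ standard Gaussian matrix. Let $A_1$ consist of the rows of $\zeta A_0$ and of $G/\sqrt q$, where $\zeta=\sqrt\varepsilon/(2\|A_0\|)$. Almost surely $A_1$ has rank $n$.

We break ties in the following order. For $j=1,\dots,T$ in turn, list the vector $(c_a)_{a\in B_j}$, extended by zero, and then the coordinate vectors of $B_j$. List all remaining coordinate vectors last.

**Step 2. The minimizer for $A_0$.** Let $x,x'$ be as in Lemma 3.3, with $e=v_1/\sigma_1$, independent of $(\alpha,G)$. All the forms $S_B$, $o_j$, and $v_j$ with $j\ge2$, agree at $x$ and $x'$. From now on $S_B$ and $S_j$ denote their values at $x$. Put $z=R^*_{A_0}(x)$ and $z'=R^*_{A_0}(x')$.

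Define recursively

$$\bar v_j=\max(L_j,|v_j(x)|,|v_j(x')|),\qquad b_j=\bar v_j+\eta_j\sum_{i\to j}(|o_i(x)|+m_i),\qquad m_j=\max(|S_j|,b_j).$$

Call $j$ *safe* if $\bar v_j=L_j$ and $b_j\le|S_j|$. Call it *active* if it and all its out-neighbours are safe. A safe node has $m_j=|S_j|\ge L_j$.

Let $\mathcal G$ be the $\sigma$-field generated by all the $S_B$, $o_j(x)$ and $\bar v_j$, together with $v_1(x)$ and $v_1(x')$. It determines the $b_j$, the $m_j$, and the safe and active nodes. Write $\pi_j=(v_j(x),(\alpha_{ij})_{i\to j})$.

*Claim.* The following hold for $z$, and likewise for $z'$.

(a) $\|z_{B_j}\|_1\le m_j$ for every $j$, and $\|z_B\|_1=|S_B|$ on every other block.

(b) Suppose $j$ is active, and put $\theta_j=D_jv_j(z)/S_j$. Then $z_{B_j}$ is supported on the teeth $l$ with $|l-\theta_j|<1$, and $o_j(z)=S_jZ(\theta_j)$.

(c) Given $\mathcal G$, the blocks $z_{B_1},\dots,z_{B_{j-1}}$ are determined by those $\pi_i$ for which $i<j$ or $i$ is unsafe.

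*Proof of the claim.* A feasible vector with outputs $u\in\mathbb R^T$ must have inputs

$$V_j(u)=v_j(x)+\sum_{i\to j}\alpha_{ij}(u_i-o_i(x)).\tag{3}$$

The smallest possible norm of its $j$th block is $\Phi_j(u)=\max(|S_j|,|V_j(u)|,|u_j|)$. It is therefore an $\ell_1$ minimizer exactly when $u$ minimizes $\sum_j\Phi_j$, its $j$th block has norm $\Phi_j(u)$ for each $j$, and every other block has norm $|S_B|$.

A minimizing $u$ satisfies $|u_j|\le\max(|S_j|,|V_j(u)|)$. Otherwise, decreasing $|u_j|$ by a small $t$ would lower $\Phi_j$ by $t$ and raise at most two other terms by at most $\eta t$ each. Induction on $j$ now gives $u\in U:=\prod_j[-m_j,m_j]$. Throughout $U$ we have $|V_j|\le b_j$ and $\Phi_j\le m_j$, which proves (a).

For safe $j$, the function $\Phi_j$ is constant on $U$. Hence the set $U^*$ of minimizing $u$ is the set of minimizers of $\sum_{j\text{ unsafe}}\Phi_j$ over $U$. Given $\mathcal G$, it depends only on the $\pi_j$ of unsafe nodes. The possible first $j-1$ blocks of an $\ell_1$ minimizer are determined by $U^*$ and $V_1,\dots,V_{j-1}$. Our tie-breaking selects among them before it examines any later block. This proves (c).

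If $j$ is active, $u_j$ occurs in no unsafe term. We may therefore replace $z_{B_j}$ by any vector with the same sum, the same input and norm $|S_j|$. After adjusting later blocks only, we again have an $\ell_1$ minimizer. Thus $z_{B_j}/S_j$ minimizes the mean of $c_a$ among probability vectors for which the mean of $t_a$ is $\theta_j/D_j\in[-1,1]$.

Choose consecutive teeth with $l\le\theta_j\le l+1$, and let $H$ be the affine function that agrees with $t^2$ at $l/D_j$ and $(l+1)/D_j$. Every label satisfies $c_a\ge H(t_a)$, with equality only at these two teeth. The minimizing probability vector therefore gives them the weights $l+1-\theta_j$ and $\theta_j-l$. This proves (b), and the claim.

We next show that most nodes are active. By induction,

$$\|b_j\|_{L^2}\le194L_j,\qquad\|m_j\|_{L^2}\le2\sqrt{K_j}.\tag{4}$$

Indeed, (2) gives $\|\bar v_j\|_{L^2}\le2L_j$, and each in-neighbour contributes at most $3\eta_j\sqrt{K_i}\le96L_j$. The second bound follows from $m_j\le|S_j|+b_j$.

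The variable $S_j$ is Gaussian with variance $K_j$ and is independent of $b_j$. Hence

$$\mathbb P(j\text{ is unsafe})\le\frac{2\sigma_j}{L_j}+\frac{\mathbb Eb_j}{\sqrt{K_j}}\le198\eta_j.$$

It follows that $\mathbb P(j\text{ is not active})\le C_0\eta/h_j$. Lemma 3.5 provides a $\mathcal G$-measurable path $\Pi$ of active nodes with

$$\mathbb P(j\notin\Pi)\le C_0\eta\quad\text{for every }j.\tag{5}$$

**Step 3. Amplification along the path.** Put $\Delta_j=|o_j(z)-o_j(z')|$. Let $i\to j$ be an arrow of $\Pi$ with $\Delta_i>0$. Condition on $\mathcal G$, on all $\pi_k$ with $k\ne j$, and on the coefficient of the other arrow into $j$, if there is one. Denote this conditional probability by $\mathbb P_j$.

Since $j$ is safe, part (c) of the claim shows that the outputs of all earlier nodes are now fixed, for both $z$ and $z'$. The variables $\alpha_{ij}$ and $v_j(x)$ remain independent. The first is uniform on $[0,\eta_j]$. The second is a Gaussian conditioned to lie in $[-L_j,L_j]$, so its density is unimodal and at most $1/\sigma_j$.

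By (3), $\theta_j-\theta'_j$ is uniform on an interval of length $\eta D\Delta_i/|S_j|$. Given $\alpha_{ij}$, the sum $\theta_j+\theta'_j$ has a unimodal density bounded by $|S_j|/(2D_j\sigma_j)$. Part (b), Lemma 3.4 and (2) yield

$$\mathbb P_j(\Delta_j\le t)\le t\left(\frac1{|S_j|}+\frac1{2D_j\sigma_j}+\frac1{\eta D\Delta_i}\right)\le t\left(\frac1{\sqrt D}+\frac1{\eta D\Delta_i}\right).$$

If $\mathbb P(\Delta\le t)\le Mt$ for all $t$, then $\mathbb E\Delta^{-1/2}\le2\sqrt M$. With $\kappa=2/\sqrt{\eta D}\le1/2$, we obtain

$$\mathbb E[\Delta_j^{-1/2}\mid\mathcal G]\le2D^{-1/4}+\kappa\,\mathbb E[\Delta_i^{-1/2}\mid\mathcal G].\tag{6}$$

Call a node $j$ *shared* if the supports of $z_{B_j}$ and $z'_{B_j}$ meet. For active $j$ this requires $|\theta_j-\theta_j'|<2$. Therefore

$$\mathbb P_j(j\text{ is shared})\le\min\left(1,\frac{4|S_j|}{\eta D\Delta_i}\right)\le2\sqrt{\frac{|S_j|}{\eta D}}\ \Delta_i^{-1/2}.\tag{7}$$

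It remains to start the recursion. Node $1$ has no incoming arrow, so its inputs are $v_1(x)$ and $v_1(x')$. Their sum and difference are Gaussian, are independent of $S_1$, and have standard deviation at least $\sigma_1\delta_0$. Applying Lemma 3.4 conditionally on $S_1$, for $|S_1|\ge L_1$, gives

$$\mathbb P(1\text{ is active and }\Delta_1\le t)\le\frac{t}{\delta_0\sqrt D}.$$

Let $\mathcal E$ be the event that $\Pi$ omits at most $\varepsilon T$ nodes and that $\Delta_1\ge\eta\delta_0\sqrt D$. This event is $\mathcal G$-measurable. By (5), Markov's inequality and the last display, $\mathbb P(\mathcal E^c)\le C_0\eta/\varepsilon$.

On $\mathcal E$, let $j\in\Pi$ be heavy and let $i$ be its predecessor on $\Pi$. The number $\ell$ of arrows of $\Pi$ from $1$ to $i$ satisfies

$$\ell\ge(1-2\varepsilon)T-2\ge(1-3\varepsilon)n/2.$$

Also $\kappa^{-2}=\eta D/4\ge(N/n)^{1-\varepsilon}$. Hence $\kappa^{2\ell}\le(n/N)^{(1/2-2\varepsilon)n}\le\eta\delta_0$. Iterating (6) gives

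$$\mathbb E[\Delta_i^{-1/2}\mid\mathcal G]\le4D^{-1/4}+\kappa^\ell\Delta_1^{-1/2}\le5D^{-1/4}.$$

We insert this in (7), and use (5), $\mathbb E|S_j|^{1/2}\le K_j^{1/4}$ and $D\ge\eta^{-6}$. For every heavy $j$,

$$\mathbb P(j\text{ is shared})\le\frac{C_0\eta}{\varepsilon}+10h_j^{5/4}\eta^{-2}D^{-1/2}\le\frac{C_0\eta h_j^{5/4}}{\varepsilon}.\tag{8}$$

**Step 4. Cancelling the Gaussian rows.** We show that, with probability at least $1-\eta$, the vector $R^*_{A_1}(x)$ agrees with $z$ on $B_1,\dots,B_T$ and has norm $|S_B|$ on every other block. The same then holds for $x'$ and $z'$.

Obtain $\bar z$ from $z$ by replacing each spare block with $(S_B/2,S_B/2,0,\dots,0)$. For $|\lambda_B|\le|S_B|/2$, adding $(\lambda_B,-\lambda_B,0,\dots,0)$ to a spare block changes neither $\|\bar z\|_1$ nor $A_0\bar z$. Let $g_B$ be the difference of the first two columns of $G$ in $B$. We wish to solve

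$$\sum_{B\text{ spare}}\lambda_Bg_B=G(x-\bar z),\qquad|\lambda_B|\le|S_B|/2.\tag{9}$$

The pair $(x,\bar z)$ is independent of $G$, and $\mathbb E\|\bar z\|_2^2\le4N$ by (4) and part (a). Thus $\mathbb E\|G(x-\bar z)\|_2\le3\sqrt{qN}$.

With probability $1-o(1)$, the set $I$ of spare blocks with $|S_B|\ge\sqrt D/2$ has at least $s/2$ elements. Given $x$, the $g_B$ are independent with law $\mathcal N(0,2\,\mathrm{Id}_q)$. Symmetrization and contraction [10] give

$$\mathbb E\sup_{\|y\|_2=1}\Big|\sum_{B\in I}\big(|\langle g_B,y\rangle|-2/\sqrt\pi\big)\Big|\le4\,\mathbb E\Big\|\sum_{B\in I}g_B\Big\|_2\le4\sqrt{2|I|q}.$$

Outside an event of probability $16\sqrt{q/s}+o(1)$, we therefore have $\sum_{B\in I}|\langle g_B,y\rangle|\ge s/4$ for every unit vector $y$. Comparing support functions, the possible left-hand sides of (9) then cover the Euclidean ball of radius $s\sqrt D/16$. So (9) is solvable except with probability at most

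$$16\sqrt{q/s}+\frac{48\sqrt{qN}}{s\sqrt D}+o(1).$$

Since $q\le\beta n$, $s\ge\varepsilon n/2$ and $D\ge c_0\eta^6N/(2n)$, this is at most $\eta$ when $\beta$ is small and $n$ is large.

A solution of (9) gives a vector in $x+\operatorname{Ker}A_1$ with the same norm and the same first $T$ blocks as $z$. The norm and the tie-breaking criteria of these blocks are already lexicographically optimal over the larger set $x+\operatorname{Ker}A_0$. Hence $R^*_{A_1}(x)$ is an $\ell_1$ minimizer for $A_0$ with these same blocks, as asserted.

**Step 5. Proof of (i) and (ii).** Suppose that the conclusion of Step 4 holds for both signals. By Cauchy–Schwarz, the numerator of $\operatorname{ov}(R^*_{A_1}(x),R^*_{A_1}(x'))$ is at most

$$Y=\sum_{j\text{ light}}m_j+\sum_{j\text{ heavy and shared}}m_j+\sum_{B\notin\{B_1,\dots,B_T\}}|S_B|.$$

Using (4), (8), Cauchy–Schwarz and Lemma 3.5(a), we find

$$\mathbb EY\le C_0T\sqrt D\,\eta^{-2}+C_0T\sqrt D\,\eta^{-3}\sqrt{\eta/\varepsilon}+n\sqrt D+\sqrt N.$$

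The denominator of the overlap is at least $\sum_{j\text{ heavy}}|S_j|$. With probability $1-o(1)$, at least half of the heavy nodes have $|S_j|\ge\sqrt{K_j}/2$, and this sum is then at least $\varepsilon T\sqrt D\,\eta^{-3}/4$. Since $n\le3T$ and $\sqrt N=o(T\sqrt D)$,

$$\mathbb E\operatorname{ov}(R^*_{A_1}(x),R^*_{A_1}(x'))\le C_0\eta^{1/2}\varepsilon^{-3/2}+2\eta+o(1)\le\varepsilon/4.$$

With probability at least $1/2$ over $(\alpha,G)$, the expectation over $(x,x')$ is thus at most $\varepsilon/2$.

The matrix $G/\sqrt q$ has restricted isometry constant at most $\varepsilon/4$ at order $k$, with probability at least $3/4$, provided $q\ge C_0\varepsilon^{-2}k\log(eN/k)$ [8, Theorem 9.2]. For small $c$, this condition holds whenever $1\le k\le cn/\log(N/n)$.

Fix $(\alpha,G)$ with both properties and with $\operatorname{rank}A_1=n$. By the choice of $\zeta$, the restricted isometry constant of $A_1$ is at most $\varepsilon/2$. Lemma 3.2 gives a nearby matrix $A$ that satisfies (i) and

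$$\mathbb E\operatorname{ov}(R_A(x),R_A(x'))\le\varepsilon.$$

Lemma 3.3, applied to $F(x)=\big(\sqrt{|R_A(x)_a|/\|R_A(x)\|_1}\big)_a$, now gives (ii) for every $\delta\in[\delta_0,1]$.

**Step 6. Proof of (iii).** Take the matrix given by (i) and (ii) for $\varepsilon'=\varepsilon^2/8$. It also satisfies (i) and (ii) for $\varepsilon$. Put $\delta=(n/N)^{(1/2-\varepsilon')n}$.

By the first inequality of Lemma 3.3, both $x$ and $x^\delta$ lie in $E$ with probability at least $\varepsilon^2$. Their reconstructions have overlap greater than $1/4$ with probability at most $\varepsilon^2/2$. With probability $1-o(1)$, we also have $\|x-x^\delta\|_1\le2N\delta$ and $\|R_A(x)\|_1\ge1$. The last bound holds because $x$ and $R_A(x)$ have the same orthogonal projection on the $n$-dimensional row space of $A$.

Hence some pair in $E$ has overlap at most $1/4$ and satisfies both norm bounds. For this pair, (1) and the hypothesis on $\psi$ give $\|\psi(x)-\psi(x^\delta)\|_1\ge1/4$. The Lipschitz constant of $\psi$ is at least $1/(8N\delta)$, which exceeds $(N/n)^{(1/2-\varepsilon)n}$ for large $n$. ■

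### 4.3. *Proof of theorem 2.3*

By duality, the optimal value is $\Psi(x)=\max_{p\in Q}\langle p,x\rangle$, where

$$Q=\{p\in\operatorname{Im}A^t:|p_a|\le w_a\text{ for all }a\}.$$

Almost surely, the tight constraints at every point of $Q$ correspond to independent columns of $A$. Indeed, a minimal dependence $h$ among such columns would give $\sum_a\pm w_ah_a=0$, and there are finitely many minimal dependences up to scaling. By complementary slackness, $R^w$ is then well defined, and it is linear on the cone of signals for which a given vertex of $Q$ is optimal.

Let $p$ be the maximizer for $x$, which is almost surely unique. If $|p_a|<w_a$, then $p$ is also the unique maximizer once constraint $a$ is removed, and that problem does not involve $w_a$. Put $\gamma=\varepsilon\sigma/(3N)$. With probability at least $1-\varepsilon/3$, every slack $w_a-|p_a|$ is therefore either zero or greater than $\gamma$.

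Put $r=\varepsilon\gamma/(21N)$ and

$$\Theta=\sum_a\big(\Psi(x+2re_a)+\Psi(x-2re_a)-2\Psi(x)\big).$$

Along each coordinate line, $\Psi$ is convex with slopes in $[-2,2]$. The integral of the corresponding summand along that line is at most $16r^2$. Thus $\mathbb E\Theta\le7Nr^2$, and $\Theta\le r\gamma$ with probability at least $1-\varepsilon/3$.

Suppose both events occur. The convex function $\Psi-\langle p,\cdot\rangle$ takes values in $[0,\Theta]$ on $x+2r\mathbb B_1$. If a vertex $p'$ is optimal at a point of $x+r\mathbb B_1$, then $p'-p$ is a subgradient of this function there. Hence $\|p'-p\|_\infty\le\Theta/r\le\gamma$. Every constraint tight at $p'$ is then tight at $p$ with the same sign, so $p'=p$. Therefore $R^w$ is linear on $x+r\mathbb B_1$.

Since $\|R^w(\cdot)\|_1\le2\|\cdot\|_1$, the argument of Lemma 3.1 gives the constant $2+4\|x\|_1/r$. With probability at least $1-\varepsilon/3$ we have $\|x\|_1\le3N/\varepsilon$, and this constant is then at most $800N^3\sigma^{-1}\varepsilon^{-3}$. ■
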